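\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{natbib}
\usepackage{enumitem}\setlist[enumerate]{label={\rm(\roman*)}}
\usepackage[breaklinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\indi}[1]{\mathbf{1}_{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Who Concedes, and When? The Equilibrium Payoffs of a Symmetric Investment Game with Preemption and Attrition}
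\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steg and Thijssen (2015) constructed a symmetric subgame perfect equilibrium of a duopoly in which each firm can switch to a new market and profits follow two geometric Brownian motions. For all parameters of their nondegenerate model with positive initial profits, we show that it is the only symmetric equilibrium and the worst equilibrium for both firms. Starting from any state with a strict second-mover advantage, the equilibrium payoffs form a triangle determined by two optimal stopping problems, with the open hypotenuse removed in a case that we identify. Strategies need not be Markovian. We also give an exact formula for the equilibrium payoff set of symmetric two-player timing games with continuous, integrably bounded payoffs on a Brownian filtration of any finite dimension. It assumes that following beats moving simultaneously, that the leader payoff exceeds the follower payoff immediately after meeting it, and that there is no first-mover advantage at the start.

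\medskip\noindent
\textbf{Keywords:} Stochastic timing games, preemption, war of attrition, real options, equilibrium payoff set, uniqueness.

\noindent\textbf{JEL subject classification:} C61, C73, D43, L13

\noindent\textbf{MSC2020 subject classification:} 60G40, 91A25, 91A55
\end{abstract}

\section{Introduction}\label{sec:intro}

Two shops sell the same product and compete their margins away. Either of them can pay to move to a different product, after which both are monopolists. If the new product is much more profitable than the old one, each shop wants to move first. If it is only moderately profitable, each hopes that the other will bear the cost of moving. What can the shops earn when profits fluctuate, so that neither knows which conflict lies ahead?

\citet{ST15} model this situation as a timing game driven by two geometric Brownian motions. Their main theorem exhibits one subgame perfect equilibrium, which we call the \emph{benchmark}. The firms wait in one region of the state space, invest at a common rate in an attrition region, and preempt each other in a third region. The theorem does not say whether other symmetric equilibria exist, whether the firms could agree to wait in the preemption region, or what they could gain by behaving asymmetrically.

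Later work has provided more equilibria. \citet{ST23} construct equilibria in pure and in mixed strategies for a model with two risk factors. The closest general result is due to \citet{Steg18}. He constructs equilibria with equal payoffs in general symmetric timing games. When moving simultaneously is the worst outcome, he also finds the best equilibrium among those that give the firms equal payoffs in every subgame. For wars of attrition driven by a one-dimensional diffusion, \citet{DGM22} characterize mixed Markov equilibria, and \citet{DGM24} and \citet{CS24} prove that Markov equilibria exist. \citet{CO26} construct symmetric Markov equilibria in which players stop at a rate despite a first-mover advantage. Deterministic wars of attrition are analysed in full by \citet{HWW88}. We know of no earlier description of all subgame perfect payoffs when uncertainty is multidimensional and both kinds of advantage occur.

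This paper gives such a description. For the nondegenerate model of \citet{ST15} with positive initial profits, Theorem~\ref{thm:main} shows three things. First, every equilibrium ends by the time the preemption region is reached and pays each firm at least its benchmark payoff. Second, the benchmark is the unique symmetric equilibrium. Third, from any state with a strict second-mover advantage, the equilibrium payoffs form a nondegenerate triangle, with or without its open hypotenuse. The right angle is at the benchmark payoff, so the benchmark is strictly Pareto dominated at all these states. The results cover all extended mixed strategies and allow additional public signals.

The third statement draws on Theorem~\ref{thm:general}, which needs no Markov structure. It determines the payoff set of every symmetric timing game on a Brownian filtration that satisfies Assumption~\ref{ass} and starts without a first-mover advantage. In this generality preemption may be avoidable, and the set is a union of triangles and possibly two segments.

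The main difficulty is that an arbitrary equilibrium need not have continuous value functions, stopping regions or a next stopping date. Moreover, the follower payoff need not be a supermartingale, so a firm may be hurt when its rival moves early. We obtain the lower bound on payoffs by an iterated dominance argument with finitely many rounds. For the converse we must produce lotteries over roles from the Brownian path without ever tempting a firm to move early. Here we adapt the extreme point argument of \citet{Lin66}. Using the worst equilibrium as the continuation after deviations follows \citet{Abreu88}.

Section~\ref{sec:model} presents the model and Section~\ref{sec:informal} explains the results informally. Section~\ref{sec:formal} contains the formal analysis. Sections~\ref{sec:example} and~\ref{sec:diff} give examples, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendix.

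\section{The Model: A Switching Game and a Wider Class of Timing Games}\label{sec:model}

Information is a filtration $\bF=(\F_t)$ that satisfies the usual conditions, with $\F_0$ trivial. If one firm moves first at time $t$, it receives $L_t$ and its rival receives $F_t$. If both move at once, which we call a \emph{tie}, each receives $M_t$.

In the \emph{switching game} of \citet{ST15}, the monopoly profits $Z=(X,Y)$ in the old and the new market satisfy
\[
dX=\mu_XX\,dt+\sigma_XX\,dB^X,\qquad dY=\mu_YY\,dt+\sigma_YY\,dB^Y,\qquad X_0,Y_0>0.
\]
Here $(B^X,B^Y)$ is an $\bF$-Brownian motion with correlation in $(-1,1)$, and $\sigma_X,\sigma_Y\neq0$. The discount rate is $r>\max(0,\mu_X,\mu_Y)$ and switching costs $I>0$. Running costs are $c_0$ before the switch, and $c_A$ in the old and $c_B$ in the new market after it. Put $\bar y=c_B-c_0+rI$ and $\bar c=c_A-c_0$. After dropping the common constant $-c_0/r$, the payoffs are
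\[
L_t=e^{-rt}\Bigl(\frac{Y_t}{r-\mu_Y}-\frac{\bar y}{r}\Bigr),\qquad
F_t=e^{-rt}\Bigl(\frac{X_t}{r-\mu_X}-\frac{\bar c}{r}\Bigr),\qquad
M_t=-e^{-rt}I.
\]
We keep the original parameter restrictions $\bar c\leq rI$ and $\bar c\leq\bar y$. We have $L_t>F_t$ exactly when $Z_t$ lies in the open convex \emph{preemption region}
\[
\cP=\{(x,y)\in(0,\infty)^2: y>p(x)\},\qquad p(x)=(r-\mu_Y)\Bigl(\frac{x}{r-\mu_X}+\frac{\bar y-\bar c}{r}\Bigr).
\]

Let $Z^z$ be the state process started at $z$. We shall use the following \emph{cone property}. If an open set contains a truncated open cone with vertex $z^*$, then $Z^{z^*}$ enters it immediately, and the entry time of $Z^z$ tends to $0$ a.s.\ as $z\to z^*$. The first assertion is the classical cone condition for the nondegenerate Brownian motion with drift $(\ln X,\ln Y)$. The second follows because $Z^z_t$ is continuous in $z$.

Much of the analysis uses only the following properties.

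\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item $L,F,M$ are adapted and continuous on $[0,\infty]$, with $L_\infty=F_\infty=M_\infty$, and $\sup_t(|L_t|+|F_t|+|M_t|)$ is integrable.
\item $M_t<F_t$ for all $t<\infty$.
\item For every stopping time $\vt$, a.s.,
\[
\tau_\cP(\vt):=\inf\{t\geq\vt:L_t>F_t\}=\inf\{t\geq\vt:L_t\geq F_t\}.
\]
\end{enumerate}
\end{assumption}

The switching game satisfies (i) by \citet[Section~2]{ST15}, (ii) because $X>0$ and $\bar c\leq rI$, and (iii) by the cone property.

A \emph{Brownian game} is any game that satisfies Assumption~\ref{ass} and in which $\bF$ is the augmented filtration of a Brownian motion of finite dimension $d\geq1$. Then all martingales are continuous, and every stopping time $\tau>0$ is \emph{announced} by stopping times $\sigma_n\uparrow\tau$ with $\sigma_n<\tau$. Unless stated otherwise, results apply both to Brownian games and to the switching game with its general filtration.

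\section{An Informal Look at the Results}\label{sec:informal}

Let $U$ be the best payoff a firm can obtain as leader if it must move before preemption starts. This is the benchmark payoff. A firm can fall short of $U$ only if its rival moves at a bad time. But the rival moves only when it expects no more than $L$ itself, and the first firm then receives $F>L$. Any shortfall of one firm therefore requires a larger shortfall of the other, which cannot go on indefinitely. So $U$ is a lower bound in every equilibrium.

In the switching game, suppose the new market is very profitable. No continuation can then pay both firms the current leader payoff, so the game ends at once. At nearby states in $\cP$ it will end very soon, with a joint payoff of at most about $L+F<2L$, so it ends at once there as well. This spreads through all of $\cP$. The reasoning is akin to the unravelling in \citet{FT85} and to the algorithm of \citet{Steg18}, but it does not require equal payoffs.

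Starting outside $\cP$, investment thus occurs no later than the first visit to $\cP$, and only where $U=L$. Let $W$ be the largest expected value of $L+F$ under these two restrictions. All equilibrium payoffs lie in $T(U,W)$, where
\[
T(l,w):=\{v\in\R^2: v_1\geq l,\ v_2\geq l,\ v_1+v_2\leq w\}.
\]
To reach a given point of this triangle, the firms wait until a time that attains $W$. The past path of profits then determines whether firm~1 concedes, firm~2 concedes, or the benchmark is played.

\section{Formal Analysis of the Equilibrium Set}\label{sec:formal}

Section~\ref{sub:game} recalls the framework and the benchmark. Sections~\ref{sub:worst} and~\ref{sub:preempt} derive necessary conditions. Section~\ref{sub:general} determines the payoff set of a Brownian game, and Section~\ref{sub:main} treats the switching game. Relations between random variables hold a.s., and $j$ denotes the rival of $i$.

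\subsection{Timing Games: Strategies and the Benchmark}\label{sub:game}

We use the framework of \citet{RS17} in the form adopted by \citet{ST15}. Every stopping time $\vt$ starts a subgame.

\begin{definition}
A \emph{$\vt$-strategy} is a pair $(G_i^\vt,\alpha_i^\vt)$ of $[0,1]$-valued processes that vanish before $\vt$ and equal $1$ at $\infty$. The process $G_i^\vt$ is adapted, nondecreasing and right-continuous. The process $\alpha_i^\vt$ is progressive and is right-continuous wherever it is less than $1$. Finally, $\alpha_i^\vt(t)>0$ implies $G_i^\vt(t)=1$.
\end{definition}

We omit $\vt$ when the subgame is clear. Write $R_i=1-G_i$, $R=R_1R_2$ and $G=1-R$. Let $\hat\tau_i=\inf\{t:\alpha_i(t)>0\}$, so that $G_i(\hat\tau_i)=1$, and let $\hat\tau=\hat\tau_1\wedge\hat\tau_2$. The payoff of firm $i$ is $V_i(\vt)=E[\Pi_i^\vt\mid\F_\vt]$, where
\begin{align*}
\Pi_i^\vt={}&\int_{[0,\hat\tau)}R_jL\,dG_i+\int_{[0,\hat\tau)}R_iF\,dG_j+\sum_{s<\hat\tau}\Delta G_i(s)\Delta G_j(s)M_s\\
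&+\lambda_iL_{\hat\tau}+\lambda_jF_{\hat\tau}+\lambda_MM_{\hat\tau}.
\end{align*}
The probabilities $\lambda_1,\lambda_2,\lambda_M$ are recalled in Appendix~\ref{app:outcome}. We write $\Pi_i^\vt(t)$ and $\Pi_i^\vt(t-)$ for the parts of $\Pi_i^\vt$ due to moves in $[0,t]$ and in $[0,t)$.

\begin{definition}
A \emph{subgame perfect equilibrium}, or \emph{equilibrium} for short, assigns to every $\vt$ a pair of $\vt$-strategies that are mutual best replies. It must be time-consistent: for stopping times $\vt\leq\sigma\leq\tau$, we have $R_i^\vt(t)=R_i^\vt(\sigma-)R_i^\sigma(t)$ for $t\geq\sigma$, and $\alpha_i^\vt(\tau)=\alpha_i^\sigma(\tau)$. It is \emph{symmetric} if the firms use the same strategies, and \emph{payoff-symmetric} if $V_1(\vt)=V_2(\vt)$ for all $\vt$.
\end{definition}

Processes that agree at all stopping times are identified. Let $\cE(\tau)$ be the set of payoff vectors at $\tau$ of equilibria of the game restricted to subgames $\vt\geq\tau$. This set is closed under pasting along finite $\F_\tau$-measurable partitions. Our object of study is $\cE:=\cE(0)\subset\R^2$.

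For $u\in[0,1)$ define the quantile times
\[
\rho_i(u)=\inf\{t\geq\vt:G_i^\vt(t)>u\},\qquad \rho(u)=\inf\{t\geq\vt:G^\vt(t)>u\}.
\]
As $u\uparrow1$, $\rho(u)$ increases to $\zeta^\vt:=\inf\{t\geq\vt:R^\vt(t)=0\}$. Call firm $i$ \emph{active} at $\vt<\infty$ if $G_i^\vt(t)>0$ for all $t>\vt$. We use three elementary facts.
\begin{enumerate}[label=(F\arabic*)]
\item Payoffs are affine in each $G_k$. Thus $(G_i,\alpha_i)$ yields the average, over $u\in(0,1)$, of the payoffs of the feasible strategies $(\indi{t\geq\rho_i(u)},\alpha_i)$.
\item Under time consistency, $\Pi_i^\vt=\Pi_i^\vt(\sigma-)+R^\vt(\sigma-)\Pi_i^\sigma$ for $\sigma\geq\vt$, and the outcome probabilities factor in the same way (see Appendix~\ref{app:outcome}).
\item Under time consistency, firm $i$ is active at $\rho_i(u)$, and some firm is active at $\rho(u)$, when these times are finite. Indeed, $G_i^\vt(\rho_i(u)-)\leq u<G_i^\vt(t)$ for $t>\rho_i(u)$, and likewise for $G^\vt$.
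\end{enumerate}

The constrained leader value is
\[
U(\vt)=\esssup_{\vt\leq\sigma\leq\tau_\cP(\vt)}E[L_\sigma\wedge F_\sigma\mid\F_\vt].
\]
It equals $F_\vt$ if $L_\vt\geq F_\vt$, and it is at least $L_\vt$ otherwise. On $[\vt,\tau_\cP(\vt)]$ it is given by a Snell envelope. This is a continuous supermartingale whose compensator $D$ is continuous and increases only on $\{U=L\}$.

\begin{proposition}[{\citealp[Theorem~4.12]{ST15}; \citealp[Theorem~7.3]{Steg18}}]\label{prop:bench}
Let $\alpha^*=\indi{L>F}(L-F)/(L-M)$. The strategies
\[
\bar G^\vt(t)=1-\indi{t<\tau_\cP(\vt)}\exp\Bigl(-\int_\vt^t\frac{dD}{F-L}\Bigr),\qquad\bar\alpha^\vt(t)=\alpha^*_t\qquad(t\geq\vt)
\]
form a symmetric equilibrium, the \emph{benchmark}, with payoffs $U(\vt)$.
\end{proposition}

For the switching game we also use Proposition~4.6 of \citet{ST15}. It provides a continuous nondecreasing function $b\leq\min(p,y^*)$, where $y^*$ is the unconstrained optimal threshold for stopping $L$, such that $U=L$ exactly on the \emph{attrition region}
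\[
\cA=\{(x,y)\in(0,\infty)^2:b(x)\leq y\leq p(x)\}.
\]
This region is relatively closed and includes the boundary line $y=p(x)$ of $\cP$. Starting outside $\cP$, the entry time $\tau_\cA(\vt)$ into $\cA$ satisfies $\tau_\cA(\vt)\leq\tau_\cP(\vt)$ and attains $U(\vt)$. We abbreviate $\tau_\cA=\tau_\cA(0)$ and $\tau_\cP=\tau_\cP(0)$.

\subsection{The Worst Equilibrium}\label{sub:worst}

Fix any equilibrium and stopping times $\vt\leq\sigma$. Firm $i$ can spread its move uniformly over $[\sigma,\sigma+\eps]$ without using $\alpha_i$, which avoids ties. Letting $\eps\downarrow0$ gives
\begin{equation}\label{eq:wait}
V_i(\vt)\geq E\Bigl[\int_{[\vt,\sigma]}F\,dG_j^\vt+R_j^\vt(\sigma)L_\sigma\Bigm|\F_\vt\Bigr].
\end{equation}

\begin{lemma}\label{lem:local}
Let $q_k=G_k^\vt(\vt)$. On $\{\vt<\infty\}$, with all quantities evaluated at $\vt$:
\begin{enumerate}
\item $V_i\geq q_jF+(1-q_j)L$.
\item If $q_1\vee q_2<1$, then $q_1q_2=0$, and {\rm(i)} is an equality if firm $i$ is active.
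\item If $q_1\vee q_2=1$ and $L\leq F$, there is no tie and $\{V_1,V_2\}=\{L,F\}$.
\item If some firm is active, then $V_1\wedge V_2\leq L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is \eqref{eq:wait} with $\sigma=\vt$.

For (ii), fact (F1) and optimality show that $(\indi{t\geq\rho_i(u)},\alpha_i)$ is a best reply for almost every $u$. Take a sequence of such $u\downarrow0$. If $q_1\vee q_2<1$ and firm $i$ is active, then $\hat\tau>\vt$ and $\rho_i(u)\downarrow\vt$. If $q_i>0$, then eventually $\rho_i(u)=\vt$, so $V_i=q_jM+(1-q_j)L$ by dominated convergence. Now (i) and $M<F$ force $q_j=0$. If $q_i=0$, then $\rho_i(u)>\vt$ and the limit is $V_i=q_jF+(1-q_j)L$.

For (iii), let $q_j=1$. The game ends at once and $V_i\geq F$. This excludes ties and, if $L<F$, also excludes that firm $i$ leads.

If $q_1\vee q_2<1$, part (iv) follows from (ii), applied to a firm with $q_i>0$ if there is one and to any active firm otherwise. If $q_1\vee q_2=1$, it follows from (iii) or from $L>F>M$.
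\end{proof}

A tie at a finite time requires a jump of $G^\vt$, and every jump time equals $\rho(u)$ for some rational $u$. By (F2) and the lemma, ties therefore occur only where $L>F$. There $2M<L+F$. Hence
\begin{equation}\label{eq:sum}
\Pi_1^\vt+\Pi_2^\vt\leq\int_{[\vt,\infty]}(L+F)\,dG^\vt=\int_0^1(L+F)_{\rho(u)}\,du,
\end{equation}
and the corresponding inequality holds for the payoffs from moves after any time $t$.

\begin{proposition}\label{prop:worst}
In every equilibrium, $V_i(\vt)\geq U(\vt)$ for both firms and all $\vt$. In particular, $U(\vt)\leq L_\vt$ whenever some firm is active at $\vt$.
\end{proposition}

\begin{proof}
On $\{L_\vt\geq F_\vt\}$ use Lemma~\ref{lem:local}(i). For the other case let
\[
\tau_n=\inf\{t\geq\vt:F_t-L_t\leq1/n\text{ or }|L_t|\geq n\},
\]
and work on the event $\{\tau_n>\vt\}\in\F_\vt$. There $|L|\leq n$ and $F\geq L+1/n$ on $[\vt,\tau_n]$. Fix a stopping time $\sigma\in[\vt,\tau_n]$ and put $N_t=E[L_\sigma\mid\F_t]$. For $\delta\geq0$ consider the statement
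\begin{equation}\label{eq:delta}
V_1(\gamma)\wedge V_2(\gamma)\geq N_\gamma-\delta\quad\text{for all stopping times }\gamma\in[\vt,\sigma].
\end{equation}
It holds for $\delta=2n$ by Lemma~\ref{lem:local}(i).

Suppose it holds for $\delta$. In the subgame at $\gamma$, set $\gamma_u=\rho_j(u)\wedge\sigma$. On $\{\gamma_u<\sigma\}$ firm $j$ is active at $\gamma_u$. Lemma~\ref{lem:local}(iv) and \eqref{eq:delta} then give
\[
F_{\gamma_u}\geq L_{\gamma_u}+1/n\geq N_{\gamma_u}-\delta+1/n.
\]
By \eqref{eq:wait}, $F_\sigma\geq L_\sigma=N_\sigma$ and optional sampling,
\[
V_i(\gamma)\geq E\Bigl[\int_0^1\bigl(\indi{\gamma_u<\sigma}F_{\gamma_u}+\indi{\gamma_u=\sigma}L_\sigma\bigr)du\Bigm|\F_\gamma\Bigr]\geq N_\gamma-(\delta-1/n)^+.
\]
So \eqref{eq:delta} holds for $(\delta-1/n)^+$, and after finitely many rounds for $\delta=0$. Thus $V_i(\vt)\geq E[L_\sigma\mid\F_\vt]$.

For an arbitrary $\sigma\in[\vt,\tau_\cP(\vt)]$, apply this to $\sigma\wedge\tau_n$ and let $n\to\infty$. The events $\{\tau_n>\vt\}$ increase to $\{L_\vt<F_\vt\}$, and $\tau_n\uparrow\tau_\cP(\vt)$ by Assumption~\ref{ass}(iii). This proves the bound. The last assertion follows from Lemma~\ref{lem:local}(iv).
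\end{proof}

\subsection{Unavoidable Preemption}\label{sub:preempt}

\begin{proposition}\label{prop:preempt}
In every equilibrium of the switching game, $\zeta^\vt\leq\tau_\cP(\vt)$ for all $\vt$.
\end{proposition}

\begin{proof}
On $\{\zeta^\vt>\vt\}$ we have $q:=G^\vt(\vt)=q_1+q_2<1$. Adding the two inequalities in Lemma~\ref{lem:local}(i) gives
\[
V_1(\vt)+V_2(\vt)\geq q(L+F)_\vt+2(1-q)L_\vt.
\]
Compare this with \eqref{eq:sum}, in which $\rho(u)=\vt$ for $u<q$. We obtain
\begin{equation}\label{eq:nec}
2L_\vt\leq\esssup_{\vt\leq\sigma\leq\zeta^\vt}E[L_\sigma+F_\sigma\mid\F_\vt]\quad\text{on }\{\zeta^\vt>\vt\}.
\end{equation}

Call an open set $O\subset\cP$ \emph{terminal} if $\zeta^\vt=\vt$ on $\{\vt<\infty,Z_\vt\in O\}$ for every $\vt$. Time consistency then gives $R^\vt(s)=0$ at all rational $s\geq\vt$ with $Z_s\in O$. Hence $\zeta^\vt$ is at most the entry time into $O$ after $\vt$. The union $O^*$ of all terminal sets is a countable union of such sets, so it is terminal. It remains to show that $O^*=\cP$.

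The process $L+F$ is dominated by the supermartingale
\[
e^{-rt}\Bigl(\frac{X_t}{r-\mu_X}+\frac{Y_t}{r-\mu_Y}+\frac{|\bar y|+|\bar c|}{r}\Bigr).
\]
So the inequality in \eqref{eq:nec} fails at states with $y/(r-\mu_Y)>x/(r-\mu_X)+(3|\bar y|+|\bar c|)/r$. Thus $O^*\neq\emptyset$.

Suppose $O^*\neq\cP$. Since $\cP$ is connected, $O^*$ has a boundary point in $\cP$. Take a point of $O^*$ close enough to it. The largest open ball $O\subset O^*$ around this point has a boundary point $z^*\in\cP\setminus O^*$. Let $\tau_O$ be the entry time into $O$, and put
\[
\phi(z)=E_z\Bigl[\sup_{t\leq\tau_O}(L_t+F_t)\Bigr].
\]
By the strong Markov property, the right side of \eqref{eq:nec} is at most $e^{-r\vt}\phi(Z_\vt)$. Write $L_t=e^{-rt}\ell(Z_t)$ and $F_t=e^{-rt}f(Z_t)$. The cone property and dominated convergence give
\[
\phi(z)\to\ell(z^*)+f(z^*)<2\ell(z^*)\quad\text{as }z\to z^*.
\]
So $\phi<2\ell$ on a neighbourhood of $z^*$ in $\cP$. By \eqref{eq:nec} this neighbourhood is terminal, a contradiction.
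\end{proof}

\subsection{The Payoff Set of a Brownian Game}\label{sub:general}

We now construct equilibria. The first building block lets one firm concede.

\begin{lemma}\label{lem:concede}
If $U(\tau)=L_\tau$ and $q\in[0,1]$, then $(L_\tau,\,qF_\tau+(1-q)L_\tau)$ and its mirror image belong to $\cE(\tau)$.
\end{lemma}

\begin{proof}
The hypothesis implies $L_\tau\leq F_\tau$. Change the benchmark only on $\{\vt=\tau,\,L_\tau<F_\tau\}$, by setting $G_1^\vt=q+(1-q)\bar G^\vt$ on $[\vt,\infty]$. This preserves time consistency. On that event $\bar G^\tau(\tau)=0$ and $\hat\tau>\tau$, so the payoffs are as stated by (F1). Firm~1 faces the benchmark and cannot obtain more than $U(\tau)=L_\tau$. Firm~2 obtains at most $F_\tau$ against the atom and at most $U(\tau)$ against the benchmark. By (F1) it cannot gain either.
\end{proof}

The second building block lets the firms wait for a lottery over continuation equilibria. While they wait, they may stop at the common rate $dK/(L-F)$.

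\begin{lemma}\label{lem:implement}
Consider a Brownian game and stopping times $\sigma\leq\tau$. Let $\xi^1,\dots,\xi^n\in\cE(\tau)$ have both coordinates at least $L_\tau$. Let $\pi$ be an $\F_\tau$-measurable probability vector that is a unit vector on $\{\sigma=\tau\}$. Let $K$ be adapted, continuous and nondecreasing on $[\sigma,\tau]$, with $K_\sigma=0$ and $K_\tau$ integrable. Suppose that
\[
V_i^\pi(t):=E\Bigl[\sum_k\pi_k\xi_i^k-K_\tau\Bigm|\F_t\Bigr]+K_t\geq L_t\quad\text{on }[\sigma,\tau],\quad i=1,2.
\]
Suppose also that either $K=0$, or $L>F$ on $[\sigma,\tau)$ and $dK$ is carried by $\{V_1^\pi=V_2^\pi=L\}$. Then $V^\pi(\sigma)\in\cE(\sigma)$.
\end{lemma}

\noindent{\it Proof:} See appendix.

\begin{definition}
Let $H=L+(L\vee F)$. A stopping time $\tau>0$ is \emph{sustainable} if
\[
U(\tau)\leq L_\tau\qquad\text{and}\qquad E[H_\tau\mid\F_t]\geq2L_t\ \text{ on }[0,\tau].
\]
It is \emph{admissible} if, in addition, $\tau\leq\tau'$ for some sustainable $\tau'$ with $L_{\tau'}\leq F_{\tau'}$.
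\end{definition}

These conditions involve only $L$ and $F$. A sustainable time with $L_\tau\leq F_\tau$ is automatically admissible. Put
\[
\cE_0=\{v\in\R^2:v_1\wedge v_2=L_0,\ v_1\vee v_2\leq F_0\}\quad\text{if }U(0)=L_0,
\]
and $\cE_0=\emptyset$ otherwise.

\begin{theorem}\label{thm:general}
In every Brownian game with $L_0\leq F_0$, the set of subgame perfect equilibrium payoffs is
\[
\cE=\cE_0\ \cup\bigcup_{\tau\text{ admissible}}T\Bigl(\sup_{\sigma\leq\tau}E[L_\sigma],\ E[H_\tau]\Bigr).
\]
\end{theorem}

\noindent{\it Proof:} See appendix.
\medskip

No closure is taken in this formula. It also shows that the payoff set does not depend on the tie payoff, as long as Assumption~\ref{ass} holds.

\subsection{Subgame Perfect Equilibria of the Switching Game}\label{sub:main}

Call a stopping time $\tau$ \emph{feasible} if $\tau\leq\tau_\cP$ and $Z_\tau\in\cA$ on $\{\tau<\infty\}$. For $Z_0\notin\cP$ define
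\begin{equation}\label{eq:W}
W=\sup_{\tau\text{ feasible}}E[L_\tau+F_\tau].
\end{equation}

\begin{theorem}\label{thm:main}
Consider the switching game of Section~\ref{sec:model}, with $X_0,Y_0>0$.
\begin{enumerate}
\item In every equilibrium and every subgame $\vt$, each firm receives at least $U(\vt)$ and the game ends by $\tau_\cP(\vt)$. If the subgame starts outside $\cP$, investment occurs only in $\cA$ and there are no ties.
\item The benchmark is the only symmetric equilibrium. Every payoff-symmetric equilibrium coincides with it, except that one of $\alpha_1,\alpha_2$ may equal $1$ at times when $L=F$.
\item Suppose $L_0<F_0$. Then $W>2U(0)$ and the supremum in \eqref{eq:W} is attained. If some maximizer is strictly positive, as is the case whenever $Z_0\notin\cA$, then
\[
\cE=T(U(0),W).
\]
Otherwise $\cE$ is this triangle without the relative interior of its hypotenuse.
\end{enumerate}
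\end{theorem}

\begin{proof}
Part (i) follows from Propositions~\ref{prop:worst} and~\ref{prop:preempt}, fact (F3) and the discussion before \eqref{eq:sum}. Part (ii) is proved in the appendix. We prove (iii) in four steps.

\emph{Upper bound.} In any equilibrium the times $\rho(u)$ of the subgame at $0$ are feasible, by (F3) and the two propositions. So (i) and \eqref{eq:sum} give $\cE\subset T(U(0),W)$. Suppose a payoff $v$ lies on the open hypotenuse. Then $v_1\wedge v_2>U(0)\geq L_0$, so no firm is active at $0$ and all $\rho(u)$ are strictly positive. By \eqref{eq:sum}, almost all of them are maximizers.

\emph{Nondegeneracy.} We have $W\geq2U(0)+E[(F-L)_{\tau_\cA}]$. Since $b$ is bounded, the connected open set $\{0<y<p(x)\}$ contains interior points of $\cA$. With positive probability, the nondegenerate diffusion $Z$ reaches them before it leaves this set. Hence $W>2U(0)$.

\emph{Reduction to a Brownian game.} Let $\bF^B=(\F_t^B)$ be the augmented filtration of $(B^X,B^Y)$. For a feasible $\tau$, the conditional distribution function $t\mapsto P[\tau\leq t\mid\F^B_\infty]$ is $\bF^B$-adapted, because Brownian increments after $t$ are independent of $\F_t$. Its quantile times $\tau_u$ are $\bF^B$-stopping times. They satisfy $E[\psi_\tau]=\int_0^1E[\psi_{\tau_u}]\,du$ for every integrably bounded measurable process $\psi$ determined by the Brownian path. So almost every $\tau_u$ is feasible, and $W$ is the same for both filtrations. If $\tau$ is a strictly positive maximizer, so is almost every $\tau_u$.

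Below we use Theorem~\ref{thm:general} only for times with $L_\tau\leq F_\tau$. The corresponding equilibria consist of waiting until $\tau$ and then playing as in Lemma~\ref{lem:concede}. Their verification (Step~2 of the proof of Lemma~\ref{lem:implement}, with $K=0$) remains valid in $\bF$, since $\bF^B$-martingales are $\bF$-martingales. We may thus assume $\bF=\bF^B$.

\emph{Attainment.} The reward $2L+(F-L)\indi{Z\in\cA}$, stopped at $\tau_\cP$, is optional and integrably bounded, and its paths are upper semicontinuous on $[0,\infty]$. Such a reward has an optimal stopping time \citep[Theorem~2.41]{EK81}, say $\tau^*\leq\tau_\cP$. Outside $\cA$, waiting until $\cA$ is reached yields at least $2U>2L$. So $\tau^*$ is feasible and attains $W$, and every maximizer $\tau$ of \eqref{eq:W} is optimal for this reward. Optimality gives $E[L_\tau+F_\tau\mid\F_t]\geq2L_t$ on $[0,\tau]$. A strictly positive maximizer is therefore admissible. Since $\sup_{\sigma\leq\tau}E[L_\sigma]\leq U(0)$, Theorem~\ref{thm:general} yields the whole triangle.

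If no maximizer is strictly positive, then $\tau^*=0$, because $\F_0$ is trivial. Thus $Z_0\in\cA$, $U(0)=L_0$ and $W=L_0+F_0$. Let $h(z)=E_z[(L+F)_{\tau_\cA}]$. The quadrant $\{x<X_0,\,y>Y_0\}$ lies above the graph of $b$, so $h(z)\to W$ as $z\to Z_0$ by the cone property. For small $\delta>0$ put
\[
\sigma_\delta=\delta\wedge\inf\{t:|Z_t-Z_0|\geq\delta\},\qquad\tau_\delta=\tau_\cA(\sigma_\delta)\leq\tau_\cP.
\]
The martingale $E[H_{\tau_\delta}\mid\F_t]$ is at least $2U\geq2L$ on $[\sigma_\delta,\tau_\delta]$. At $\sigma_\delta$ it equals $e^{-r\sigma_\delta}h(Z_{\sigma_\delta})$. On $[0,\sigma_\delta]$ it is therefore uniformly close to $W>2L_0$, while $L$ is uniformly close to $L_0$. So $\tau_\delta$ is admissible for small $\delta$, and $E[H_{\tau_\delta}]\to W$. Theorem~\ref{thm:general} gives all points of the triangle with $v_1+v_2<W$. Lemma~\ref{lem:concede} gives the two endpoints of the hypotenuse.
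\end{proof}

\begin{remark}\label{rem:explicit}
If $c_A\leq c_0$, for instance without running costs, then $F$ is a supermartingale. Every feasible $\tau$ satisfies $\tau\geq\tau_\cA$ and $E[L_\tau]\leq U(0)$. Hence
\[
W=U(0)+E[F_{\tau_\cA}],
\]
and the boundary $b$ alone determines the triangle.
\end{remark}

\section{A Numerical Example}\label{sec:example}

Let $r=0.1$, $\mu_Y=0$, $\sigma_Y=0.1$, $\mu_X=0.08$, $I=100$ and $c_0=c_B=0$. The volatility of $X$ and the correlation may take any permitted values. The positive root of $\frac12\sigma_Y^2\beta(\beta-1)=r$ is $\beta=5$, so $\bar y=10$ and $y^*=\frac54\bar y=12.5$. We compare two situations with $L_0=30$ and $F_0=70$. In both, $y^*<Y_0=13<p(X_0)=17$. The state is thus in the interior of $\cA$, and the benchmark pays $(30,30)$.

First let $c_A=0$ and $X_0=1.4$. By Remark~\ref{rem:explicit}, $W=100$. Only $\tau=0$ attains it, since $F$ has strictly negative drift. So $\cE$ is $T(30,100)$ without its open hypotenuse. The firms can come arbitrarily close to $(50,50)$ but cannot reach it, because assigning the roles takes time.

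Now let $c_A=8$ and $X_0=3$. The drift of $L+F$ is $e^{-rt}(18-X_t-Y_t)$, which is positive near the initial state. Hence $W>100$, and $\cE$ is the closed triangle $T(30,W)$. At its vertex $(30,W-30)$, firm~2 earns more than the $70$ it would receive if its rival conceded at once.

\section{Differences between the Switching Game and Other Brownian Games}\label{sec:diff}

A single triangle suffices in Theorem~\ref{thm:main} because of Proposition~\ref{prop:preempt}. The following game shows that the union in Theorem~\ref{thm:general} is needed in general.

Let $\ell$ and $f$ interpolate linearly between the values $(0,-1,2,0)$ and $(4,-2,4,1)$, respectively, at $t=0,1,2,3$. For $t\geq3$ let $\ell(t)=0$ and $f(t)=e^{3-t}$. Given a Brownian motion $B$, set
\[
L_t=\ell(t),\qquad F_t=f(t)+\tfrac1{10}e^{-t}\tanh B_t,\qquad M_t=F_t-e^{-t}.
\]
Assumption~\ref{ass}(iii) holds because $L=F$ only when $B$ lies on a locally Lipschitz curve, which it crosses immediately.

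Here $\tau_\cP<1$ and $U(0)=0$, so the benchmark pays $(0,0)$. The time $\tau=2$ is admissible, since $L_2=\max L=2<F_2$. Hence $T(2,6)\subset\cE$. In the corresponding equilibria the firms wait through a phase with a first-mover advantage. No firm can receive more than $4.1$, so $(0,6)\notin\cE$. Thus $\cE$ is not of the form $T(l,w)$.

\section{Concluding Remarks}\label{sec:concl}

In the nondegenerate switching game, symmetry alone selects the equilibrium of \citet{ST15}, including its attrition rates. That equilibrium also gives each firm its lowest equilibrium payoff. When the game starts with a strict second-mover advantage, the joint gain available from asymmetric play has supremum $W-2U(0)>0$.

The equilibria that fill the triangle use the past path of profits to assign roles. We have not determined which of their payoffs can be reached by Markov strategies. Our arguments also use that the firms have the same payoff processes, so that exchanging roles leaves the joint payoff unchanged. Firms with different switching costs are not covered.

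\appendix
\section{Appendix}

\subsection{Proofs}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:implement}}]
\emph{Step 1: removing the lottery.} Consider the $\F_\tau$-measurable probability vectors $\pi'$ with the following properties:
\begin{itemize}
\item $\pi'=\pi$ on $\{\sigma=\tau\}$, and $V^{\pi'}(\sigma)=V^\pi(\sigma)$;
\item for each $i$ and each stopping time $\gamma\in[\sigma,\tau]$, we have $V_i^{\pi'}(\gamma)\geq L_\gamma$, with equality on $\{V_i^\pi(\gamma)=L_\gamma\}$.
\end{itemize}
The conditions on $V^{\pi'}$ are weak linear inequalities in the numbers $E[\indi{C}\sum_k\pi'_k\xi_i^k]$, for events $C$. So the set is nonempty, convex and weak$^*$ compact in $L^\infty$. By the Krein--Milman theorem it has an extreme point $\pi'$. We claim that $\pi'$ is a.s.\ a unit vector.

Suppose not. If $\pi'_k,\pi'_l>0$ and $\xi_i^k\neq\xi_i^l$, then $V_i^{\pi'}>L$ at $\tau$, and by continuity also just before $\tau$. So there are indices $k\neq l$, a set $J\subset\{1,2\}$, a number $\eps>0$ and rationals $s<s'$ for which the following event $A\in\F_\tau$ has positive probability:
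\begin{gather*}
\sigma\leq s<s'\leq\tau,\qquad\pi'_k,\pi'_l\geq\eps,\qquad|\xi^k-\xi^l|\leq1/\eps,\\
V_i^{\pi'}\geq L+\eps\text{ on }[s,\tau]\text{ for }i\in J,\qquad\xi_i^k=\xi_i^l\text{ for }i\notin J.
\end{gather*}
Let $\beta=\arctan(B_{s'}-B_s)$, where $B$ is one component of the Brownian motion. Two homogeneous linear equations in three unknowns have a nonzero solution. We can therefore choose an $\F_s$-measurable vector $(g_0,g_1,g_2)$ of length one such that
\[
\eta=\indi{A}(g_0+g_1\beta+g_2\beta^2)\quad\text{satisfies}\quad E[\eta(\xi^k-\xi^l)\mid\F_s]=0.
\]
The variable $\eta$ is bounded and $\F_\tau$-measurable. It is a.s.\ nonzero on $A$, because $\beta$ is independent of $\F_s$ and has a continuous law.

The bounded martingale $\Delta_i(t)=E[\eta(\xi_i^k-\xi_i^l)\mid\F_t]$ vanishes on $[0,s]$. It also vanishes at $\sigma$, since $\eta=0$ on $\{\sigma>s\}\in\F_\sigma$. For $i\notin J$ it vanishes identically. For $i\in J$ and $\gamma\in[\sigma,\tau]$, we have $\Delta_i(\gamma)=0$ on $\{\gamma>s,\,V_i^{\pi'}(\gamma)<L_\gamma+\eps\}$, because this event is in $\F_\gamma$ and is disjoint from $A$. Hence, for small $\delta>0$, moving the weight $\pm\delta\eta$ from index $l$ to index $k$ preserves all the conditions. This contradicts extremality.

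So $\xi=\sum_k\pi'_k\xi^k\in\cE(\tau)$ by pasting. Write $V=V^{\pi'}$. Taking $\gamma=\tau\wedge\inf\{t\geq\sigma:K_t>u\}$ for $u>0$ shows that $dK$ is carried by $\{V_1=V_2=L\}$.

\emph{Step 2: verification.} Let $(\tilde G_i,\tilde\alpha_i)$ be an equilibrium from $\tau$ on with payoff $\xi$. For $\vt\geq\sigma$ define
\begin{gather*}
S_t=\exp\Bigl(-\int_{[\vt,t\wedge\tau)}\frac{dK}{L-F}\Bigr),\\
R_i^\vt(t)=S_t\bigl(1-\tilde G_i^{\vt\vee\tau}(t)\bigr),\qquad\alpha_i^\vt=\tilde\alpha_i^{\vt\vee\tau},
\end{gather*}
with $S=1$ if $K=0$. These strategies are time-consistent, and they are in equilibrium on $\{\vt\geq\tau\}$.

On $\{\vt<\tau\}$ the process $S$ is continuous and $S_\vt=1$. Put
\[
\Phi_t=-\int_\vt^tF\,dS+S_tV_i(t),\qquad t\in[\vt,\tau].
\]
Since $(V_i-F)\,dS=-S\,dK$, we have $d\Phi=S\,d(V_i-K)$. As $\Phi$ is of class (D), it is a martingale.

By (F1) it suffices to consider deviations $(\indi{t\geq\gamma},\alpha)$. On $\{\gamma<\tau\}$ such a deviation yields $-\int_\vt^\gamma F\,dS+S_\gamma L_\gamma\leq\Phi_\gamma$. On $\{\gamma\geq\tau\}$ it yields $-\int_\vt^\tau F\,dS$ plus $S_\tau$ times the payoff of a $\tau$-strategy. Given $\F_\tau$, this has expectation at most $\Phi_\tau$. So no deviation yields more than $\Phi_\vt=V_i(\vt)$. Because $V_i=L$ holds $dS$-a.e., the proposed strategy yields
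\[
E\Bigl[-\int_\vt^\tau\Phi\,dS+S_\tau\Phi_\tau\Bigm|\F_\vt\Bigr]=\Phi_\vt.\qedhere
\]
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:general}, sufficiency}]
Lemma~\ref{lem:concede} gives $\cE_0\subset\cE$. Let $\tau$ be admissible, with $\tau'$ as in the definition.

\emph{Step 1.} We show that the three vectors
\begin{equation}\label{eq:three}
(L_\tau,L_\tau),\qquad(L_\tau,L_\tau\vee F_\tau),\qquad(L_\tau\vee F_\tau,L_\tau)
\end{equation}
belong to $\cE(\tau)$. Let $\Gamma=\{L_\tau>F_\tau\}$ and $\gamma=\inf\{t\geq\tau:L_t\leq F_t\}\leq\tau'$. On $\Gamma$ we have $\gamma>\tau$ and $L_\gamma=F_\gamma$. Off $\Gamma$ we have $\gamma=\tau$. In both cases $U(\gamma)=L_\gamma$. Also $U(\tau')=L_{\tau'}$, so Lemma~\ref{lem:concede} applies at $\gamma$ and at $\tau'$.

Put $w_t=\frac12E[H_{\tau'}\mid\F_t]$, so that $w\geq L$ on $[0,\tau']$. Apply Lemma~\ref{lem:implement} on $[\gamma,\tau']$ with $K=0$ and the payoffs $(L_{\tau'},F_{\tau'})$ and $(F_{\tau'},L_{\tau'})$. Use equal weights on $\{\gamma<\tau'\}$ and the first payoff otherwise. On $\Gamma\cap\{\gamma=\tau'\}$ the two payoffs coincide. We thus obtain an element of $\cE(\gamma)$ with coordinates at least $L_\gamma$ that equals $(w_\gamma,w_\gamma)$ on $\Gamma$.

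On $\Gamma$, for $t\in[\tau,\gamma]$, let
\[
\kappa_t=\inf_{\tau\leq s\leq t}(w_s-L_s),\qquad K_t=\kappa_\tau-\kappa_t,\qquad \tilde w_t=w_t-\kappa_t.
\]
Then $\tilde w_\tau=L_\tau$ and $L\leq\tilde w\leq w$. Moreover, $\tilde w-K$ is a martingale and $dK$ is carried by $\{\tilde w=L\}$. Apply Lemma~\ref{lem:implement} on $[\tau,\gamma]$ with this $K$. On $\Gamma$, write $(\tilde w_\gamma,\tilde w_\gamma)$ as a convex combination of $(L_\gamma,L_\gamma)$ and $(w_\gamma,w_\gamma)$. Off $\Gamma$, take the desired vector from Lemma~\ref{lem:concede}. This yields each vector in \eqref{eq:three}.

\emph{Step 2.} Let $\Sigma_t=E[H_\tau\mid\F_t]$, and let $U^\tau$ be the Snell envelope of $L$ stopped at $\tau$. By sustainability, $Q=\Sigma-2U^\tau$ is a nonnegative continuous submartingale of class (D). Let $A$ be its compensator. As in the multiplicative decomposition of \citet{YM76}, set
\[
N_t=Q_t\exp\Bigl(-\int_0^t\frac{dA}{Q}\Bigr)
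\]
before the first zero of $Q$, and $N_t=0$ from then on. Then $N_0=Q_0$ and $0\leq N\leq Q$, so $N$ is continuous and of class (D). By It\^o's formula it is a martingale up to $\inf\{t:Q_t\leq1/n\}$. Letting $n\to\infty$ shows that it is a martingale.

For $v\in T(U_0^\tau,\Sigma_0)$ let $\theta_i=(\Sigma_0-2v_i)/Q_0$, with $\theta_i=0$ if $Q_0=0$. Then $\theta_i\leq1$ and $\theta_1+\theta_2\geq0$. The martingales $V_i=(\Sigma-\theta_iN)/2$ satisfy
\[
V_i(0)=v_i,\qquad V_i\geq U^\tau\geq L,\qquad V_1+V_2\leq\Sigma\qquad\text{on }[0,\tau].
\]
So $V(\tau)$ is an $\F_\tau$-measurable convex combination of the vectors \eqref{eq:three}. Lemma~\ref{lem:implement} on $[0,\tau]$, with $K=0$, gives $v\in\cE$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:general}, necessity}]
Fix an equilibrium with payoff $v\notin\cE_0$ and work in the subgame at $0$. By Proposition~\ref{prop:worst}, $v_1\wedge v_2\geq U(0)\geq L_0$. So $v\notin\cE_0$ implies
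\begin{equation}\label{eq:notlegs}
v_1\wedge v_2>L_0\quad\text{or}\quad v_1\vee v_2>F_0.
\end{equation}
In particular $\zeta>0$, by Lemma~\ref{lem:local}(iii).

\emph{Step 1: continuation values.} Let $N_i(t)=E[\Pi_i\mid\F_t]$, a continuous martingale. For $t<\zeta$ put
\[
\hat V_i(t)=\frac{N_i(t)-\Pi_i(t)}{R(t)},\qquad m=\hat V_1\wedge\hat V_2.
\]
The process $\hat V_i$ is right-continuous with left limits. It is a conditional average of future payoffs, so $|\hat V_i|$ is dominated by a uniformly integrable martingale. At a stopping time $\sigma$, on $\{\sigma<\zeta\}$, fact (F2) and Lemma~\ref{lem:local}(ii) give
\begin{equation}\label{eq:jump}
V_i(\sigma)=q_iL_\sigma+q_jF_\sigma+(1-q_1-q_2)\hat V_i(\sigma),\qquad q_k=G_k^\sigma(\sigma),\quad q_1q_2=0.
\end{equation}
If also $\sigma>0$, then $V_i(\sigma)=\hat V_i(\sigma-)$ by (F2) and the continuity of $N_i$.

By \eqref{eq:jump} and Lemma~\ref{lem:local}, $\hat V_i(\sigma)\geq L_\sigma$, with equality if firm $i$ is active at $\sigma$. Right-continuity and (F3) now show that on $[0,\zeta)$
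\begin{equation}\label{eq:contact}
\hat V_i\geq L,\qquad \hat V_i=L\quad dG_i\text{-a.e.}
\end{equation}
The processes $\hat V_i$ jump only at atoms of $G_1$ or $G_2$. At an atom $t>0$ of $G_j$ we have $\hat V_j(t-)=\hat V_j(t)=L_t$. Hence $m$ is continuous. Integrating $R\hat V_i=N_i-\Pi_i$ by parts and using \eqref{eq:contact} gives
\begin{equation}\label{eq:dyn}
d\hat V_i(t)=\frac{dN_i(t)}{R(t-)}+\bigl(\hat V_i(t)-F_t\bigr)\frac{dG_j(t)}{R_j(t-)}\qquad\text{on }(0,\zeta).
\end{equation}

If there is no atom at $0$, then $\hat V(0)=v$. If $G_j(0)>0$, then $v_j=\hat V_j(0)=L_0$, and \eqref{eq:notlegs} and \eqref{eq:jump} give $\hat V_i(0)>v_i>F_0$. In both cases $\hat V(0)\geq v$, $m_0=v_1\wedge v_2$, and $\hat V(0)$ satisfies \eqref{eq:notlegs}.

\emph{Step 2: behaviour at $\zeta$.} Let $\zeta_n$ announce $\zeta$. By \eqref{eq:sum}, for $t\in[\zeta_n,\zeta)$,
\[
\hat V_1(t)+\hat V_2(t)\leq E\Bigl[\sup_{[\zeta_n,\zeta]}(L+F)\Bigm|\F_t\Bigr].
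\]
The right side is a continuous martingale. Let first $t\uparrow\zeta$ and then $n\to\infty$. With \eqref{eq:contact} we obtain
\begin{equation}\label{eq:zeta}
2L_\zeta\leq\limsup_{t\uparrow\zeta}\bigl(\hat V_1(t)+\hat V_2(t)\bigr)\leq L_\zeta+F_\zeta.
\end{equation}
Thus $L_\zeta\leq F_\zeta$. Moreover $U(\zeta)\leq L_\zeta$. This is clear if $L_\zeta=F_\zeta$. Otherwise $L<F$ on $[s,\zeta]$ for some rational $s<\zeta$, and $U$ is continuous there. By Proposition~\ref{prop:worst}, $U\leq L$ at the times $\rho(u)\uparrow\zeta$, and the claim follows.

\emph{Step 3: two sustainable times.} For $C=L\vee F$ and for $C=F$ define
\[
\tau_C=\zeta\wedge\inf\{t<\zeta:m_t=L_t\text{ and }\hat V_1(t)\vee\hat V_2(t)\leq C_t\}.
\]
By right-continuity and Step~1, $\tau_C>0$, and the defining conditions hold at $\tau_C$ on $\{\tau_C<\zeta\}$. On this event \eqref{eq:jump} shows that $V(\tau_C)=\hat V(\tau_C-)$ also has minimum $L_{\tau_C}$ and maximum at most $C_{\tau_C}$. Combining this with Proposition~\ref{prop:worst} and Step~2, we have in all cases
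\begin{equation}\label{eq:end}
U(\tau_C)\leq L_{\tau_C}\leq C_{\tau_C},\qquad\limsup_{t\uparrow\tau_C}\bigl(\hat V_1(t)+\hat V_2(t)\bigr)\leq(L+C)_{\tau_C}.
\end{equation}

For $dG_j$-almost every $t<\tau_C$ we have $\hat V_j(t)=L_t$, and therefore $\hat V_i(t)>C_t\geq F_t$. By \eqref{eq:dyn}, each $\hat V_i$ stopped at a time announcing $\tau_C$ is a submartingale. Fatou's lemma, which applies by uniform integrability, and \eqref{eq:end} give
\begin{equation}\label{eq:sub}
2L_t\leq\hat V_1(t)+\hat V_2(t)\leq E[(L+C)_{\tau_C}\mid\F_t]=E[H_{\tau_C}\mid\F_t]\quad\text{on }[0,\tau_C).
\end{equation}
So both times are sustainable. Since $\tau:=\tau_{L\vee F}\leq\tau_F$ and $L_{\tau_F}\leq F_{\tau_F}$, the time $\tau$ is admissible. At $t=0$, \eqref{eq:sub} gives $v_1+v_2\leq E[H_\tau]$.

\emph{Step 4: the lower bound.} Let $\hat V_i^c$ be $\hat V_i$ minus the sum of its jumps, which are locally summable by \eqref{eq:dyn}. Since $m$ is continuous, the Meyer--Tanaka formula \citep[Section~IV.7]{Protter05} reads
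\[
dm_t=\indi{\hat V_1(t-)\leq\hat V_2(t-)}\,d\hat V_1^c(t)+\indi{\hat V_1(t-)>\hat V_2(t-)}\,d\hat V_2^c(t)-\tfrac12\,d\Lambda_t,
\]
where $\Lambda$ is the local time of $\hat V_1-\hat V_2$ at zero. Before $\tau$, the continuous finite variation part of $\hat V_i$ is carried by $\{\hat V_i>L=\hat V_j\}$, so it does not contribute. Hence $m$ is a supermartingale up to each time $\sigma_n$ announcing $\tau$. For every stopping time $\sigma\leq\tau$,
\[
v_1\wedge v_2=m_0\geq E[L_{\sigma\wedge\sigma_n}]\to E[L_\sigma].
\]
Thus $v$ lies in the triangle associated with $\tau$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:main}(ii)}]
Fix a payoff-symmetric equilibrium and a subgame $\vt$, and work on $\{\vt<\infty\}$. Write $q_k=G_k^\vt(\vt)$ and $a_k=\alpha_k^\vt(\vt)$. By time consistency it suffices to determine $G_k^\vt$ and $a_k$.

\emph{Case $L_\vt>F_\vt$.} Payoffs are evaluated at $\vt$. By Proposition~\ref{prop:preempt}, $q_j=1$ for some $j$, so $V_i\geq F$. Equal payoffs rule out that one firm leads with probability one. This has three consequences.
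\begin{itemize}
\item If $\hat\tau_j>\vt$, firm $i$ cannot lead, and $V_i\geq F$ excludes ties. Then $j$ leads surely. So $\hat\tau_j=\vt$.
\item By moving at once without using $\alpha_i$, firm $i$ obtains $k_i=(1-a_j)L+a_jM$. If $a_j=0$, then $V_i=L$ and $i$ leads surely. So $a_j>0$.
\item If $\hat\tau_i>\vt$, then $V_j=(1-q_i)L+q_i(a_jM+(1-a_j)F)$. Lemma~\ref{lem:local}(i) forces $q_i=0$, and $j$ leads surely. So $\hat\tau_i=\vt$.
\end{itemize}
Thus $q_i=1$ and, exchanging the roles, $a_i>0$. For both firms we now have
\[
V_i=\frac{a_ik_i+(1-a_i)a_jF}{a_i+(1-a_i)a_j}\geq k_i\vee F.
\]
This gives $k_i\geq F$ and so $a_j<1$. Both weights in the average are therefore positive, and $k_i=F$. That is, $a_1=a_2=\alpha^*_\vt$.

\emph{Case $L_\vt=F_\vt$.} Rational times $s>\vt$ with $L_s>F_s$ accumulate at $\vt$. At these times $\alpha_k^\vt(s)=\alpha^*_s>0$ by the first case, so $q_1=q_2=1$. As $\alpha^*_s\to0$, the right-continuity requirement leaves only $a_k\in\{0,1\}$. Lemma~\ref{lem:local}(iii) excludes $a_1=a_2=1$. With symmetric strategies we get $a_1=a_2=0$.

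\emph{Case $L_\vt<F_\vt$.} If $q_j>0$, Lemma~\ref{lem:local}(i) and (iv) give $V_i(\vt)>L_\vt\geq V_1(\vt)\wedge V_2(\vt)$, contradicting equal payoffs. So $q_k=a_k=0$. Applying this at the times $\rho_k(u)$ with $u$ rational shows that $G_k^\vt$ is continuous before $\tau_\cP(\vt)$.

By (F2), Lemma~\ref{lem:local}(iv) and $\rho(0)\leq\tau_\cP(\vt)$,
\[
V_k(\vt)=E[V_k(\rho(0))\mid\F_\vt]\leq E[L_{\rho(0)}\mid\F_\vt]\leq U(\vt).
\]
With Proposition~\ref{prop:worst}, this gives $V_k=U$ in all subgames of this case. So by (F2), on $[\vt,\tau_\cP(\vt))$,
\[
E[\Pi_i^\vt\mid\F_t]=\int_\vt^tR_jL\,dG_i+\int_\vt^tR_iF\,dG_j+R_i(t)R_j(t)U(t).
\]
On this interval both $dG_k$ are carried by $\{U=L\}$, by (F3) and Proposition~\ref{prop:worst}. The finite variation part of the right side therefore has differential
\[
R_i\bigl((F-L)\,dG_j-R_j\,dD\bigr).
\]
It is continuous, and the left side is a martingale, so it vanishes. Thus $G_j^\vt=\bar G^\vt$ before $\zeta^\vt$, for both firms. Since $\bar G^\vt<1$ before $\tau_\cP(\vt)$, continuity gives $\zeta^\vt=\tau_\cP(\vt)$. At that time both distribution functions equal $1$ by the previous case.
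\end{proof}

\subsection{Outcome Probabilities}\label{app:outcome}

The following rules are those of \citet[Appendix~A.2]{ST15}. Let $a_k=\alpha_k(\hat\tau)$ and $\mu(x,y)=x(1-y)/(x+y-xy)$. The probabilities $\lambda_i$ that firm $i$ leads at $\hat\tau$ and the probability $\lambda_M$ of a tie satisfy $\lambda_1+\lambda_2+\lambda_M=R(\hat\tau-)$.
\begin{enumerate}
\item If $\hat\tau_i<\hat\tau_j$, then $\lambda_i=R_i(\hat\tau-)R_j(\hat\tau)$ and $\lambda_M=R_i(\hat\tau-)\,a_i\,\Delta G_j(\hat\tau)$.
\item If $\hat\tau_1=\hat\tau_2$ and $a_1+a_2>0$, then $\lambda_i=R(\hat\tau-)\mu(a_i,a_j)$.
\item If $\hat\tau_1=\hat\tau_2$ and $a_1=a_2=0$, then $\lambda_M=0$. In this case $\lambda_i$ is $R(\hat\tau-)$ times the average of the lower and upper limits of $\mu(\alpha_i(t),\alpha_j(t))$ as $t\downarrow\hat\tau$ along $\{\alpha_1+\alpha_2>0\}$.
\end{enumerate}

These rules depend on $\alpha_k$ only through its values at stopping times. Indeed, the entry time into $\{\alpha_k\geq1/n\}$ is attained, by the right-continuity requirement, and these entry times decrease to $\hat\tau_k$. In case (iii), both $\alpha_k$ are less than $1$, and hence right-continuous, just after $\hat\tau$. The limits can therefore be taken along rational times.

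Now let $\sigma\geq\vt$ and assume time consistency. On $\{R^\vt(\sigma-)>0\}$ we have $\hat\tau^\vt\geq\sigma$. The two subgames thus have the same $\hat\tau_k$, the same $a_k$ and the same limits in (iii). On $\{R^\vt(\sigma-)=0\}$, moves from $\sigma$ on have probability zero. Together with $R_k^\vt(t)=R_k^\vt(\sigma-)R_k^\sigma(t)$, this proves (F2).

\begin{thebibliography}{99}

\bibitem[Abreu(1988)]{Abreu88}
Abreu, D. (1988). On the theory of infinitely repeated games with discounting. \emph{Econometrica} 56, 383--396.

\bibitem[Christensen and Oli\'u(2026)]{CO26}
Christensen, S. and F. Oli\'u (2026). Symmetric multiplayer preemption games for diffusions with absolutely continuous and singular stopping. arXiv:2612.01589.

\bibitem[Christensen and Schultz(2024)]{CS24}
Christensen, S. and B. Schultz (2024). On the existence of Markovian randomized equilibria in Dynkin games of war-of-attrition-type. arXiv:2406.09820.

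\bibitem[D\'ecamps et~al.(2022)]{DGM22}
D\'ecamps, J.-P., F. Gensbittel and T. Mariotti (2022). Mixed-strategy equilibria in the war of attrition under uncertainty. arXiv:2210.08848.

\bibitem[D\'ecamps et~al.(2024)]{DGM24}
D\'ecamps, J.-P., F. Gensbittel and T. Mariotti (2024). Mixed Markov-perfect equilibria in the continuous-time war of attrition. arXiv:2407.04878.

\bibitem[El~Karoui(1981)]{EK81}
El Karoui, N. (1981). Les aspects probabilistes du contr\^ole stochastique. In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour IX}, Lecture Notes in Mathematics 876, 73--238. Springer.

\bibitem[Fudenberg and Tirole(1985)]{FT85}
Fudenberg, D. and J. Tirole (1985). Preemption and rent equalization in the adoption of new technology. \emph{Review of Economic Studies} 52, 383--401.

\bibitem[Hendricks et~al.(1988)]{HWW88}
Hendricks, K., A. Weiss and C. Wilson (1988). The war of attrition in continuous time with complete information. \emph{International Economic Review} 29, 663--680.

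\bibitem[Lindenstrauss(1966)]{Lin66}
Lindenstrauss, J. (1966). A short proof of Liapounoff's convexity theorem. \emph{Journal of Mathematics and Mechanics} 15, 971--972.

\bibitem[Protter(2005)]{Protter05}
Protter, P. (2005). \emph{Stochastic Integration and Differential Equations}, 2nd edition. Springer.

\bibitem[Riedel and Steg(2017)]{RS17}
Riedel, F. and J.-H. Steg (2017). Subgame-perfect equilibria in stochastic timing games. \emph{Journal of Mathematical Economics} 72, 36--50.

\bibitem[Steg(2018)]{Steg18}
Steg, J.-H. (2018). Symmetric equilibria in stochastic timing games. arXiv:1507.04797, version of May 2018.

\bibitem[Steg and Thijssen(2015)]{ST15}
Steg, J.-H. and J. Thijssen (2015). Quick or persistent? Strategic investment demanding versatility. arXiv:1506.04698.

\bibitem[Steg and Thijssen(2023)]{ST23}
Steg, J.-H. and J. Thijssen (2023). Strategic investment with positive externalities. \emph{Games and Economic Behavior} 138, 1--21.

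\bibitem[Yoeurp and Meyer(1976)]{YM76}
Yoeurp, C. and P.-A. Meyer (1976). Sur la d\'ecomposition multiplicative des sousmartingales positives. In \emph{S\'eminaire de Probabilit\'es X}, Lecture Notes in Mathematics 511, 501--504. Springer.

\end{thebibliography}

\end{document}
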